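# Exact accuracy of the mapping approach to bootstrapping the tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Qi [J. Multivariate Anal. 99 (2008) 1807–1824] used the mapping approach of Chen and Lo to couple the bootstrap of the bivariate tail empirical distribution function with an independent copy of that estimator. With $m$ upper order statistics out of $n$, and $m/(\log n)^6\to\infty$, their error bound is $m^{-1/10}(\log n)^{3/5}$ plus a bias term. We determine how far the rate and the growth condition can be improved, under second order, smoothness and undersmoothing conditions of the same kind. We construct a mapping whose error is, in probability, $m^{-1/4}(\log m)^{3/4}$ plus the bias term. Under non-degeneracy conditions on the tail dependence function and the bias, no coupling that pairs the two samples observation by observation has an error of smaller order. In dimension $d\ge3$, under local density bounds, the corresponding exact order is $m^{-1/(2d)}(\log m)^{1/2}$. Finally, in the smooth non-degenerate bivariate case with non-decreasing $m$, the bootstrap distribution of the supremum statistic is almost surely consistent if and only if $m/(\log\log n)^2\to\infty$.

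*AMS subject classifications:* 62G32; 62G09; 60F17

*Keywords:* Bootstrap; Coupling; Lower bound; Optimal matching; Tail dependence function

## 1. Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent random vectors in $\mathbf R^d$, $d\ge2$, with distribution function $F$ and continuous marginals $F_1,\dots,F_d$. The joint behaviour of their large values is described by the tail dependence function

$$l(x)=\lim_{t\downarrow0}t^{-1}\{1-F(F_1^-(1-tx_1),\dots,F_d^-(1-tx_d))\},\qquad x\in[0,\infty)^d. \tag{1.1}$$

Its standard estimator is the tail empirical distribution function

$$\hat l_n(x)=\frac nm\Big\{1-F_n\Big(F_{n1}^-\big(1-\tfrac mnx_1\big),\dots,F_{nd}^-\big(1-\tfrac mnx_d\big)\Big)\Big\}, \tag{1.2}$$

where $F_n$ and $F_{nj}$ are the joint and marginal empirical distribution functions, $m=m(n)\to\infty$ and $m/n\to0$. Weak convergence of $\sqrt m(\hat l_n-l)$ is due to Huang [16]; see also [12]. Qi [19] proved strong consistency when $m/\log\log n\to\infty$.

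The limit process depends on $l$ and its derivatives, so Peng and Qi [18] proposed bootstrap confidence bands. Their analysis uses the mapping approach of Chen and Lo [9]. One takes an independent copy $\mathbf X_1',\dots,\mathbf X_n'$ of the sample and a data-dependent map $g_n$ that carries $F$ to $F_n$. Then $\mathbf X_i^*=g_n(\mathbf X_i')$, $1\le i\le n$, is a bootstrap sample. Let $\hat l_n'$ and $\hat l_n^*$ be the estimators computed from these two samples. The error of the coupling on a compact set $B\subset(0,\infty)^d$ is

$$R_n=\sup_{x\in B}\big|\sqrt m\{\hat l_n^*(x)-\hat l_n(x)\}-\sqrt m\{\hat l_n'(x)-l(x)\}\big|. \tag{1.3}$$

For $d=2$ and $m/(\log n)^6\to\infty$, Theorem 2.1 of [18] gives

$$R_n=O\big(\sqrt m\,|A(m/n)|+m^{-1/10}(\log n)^{3/5}\big)\quad\text{a.s.}, \tag{1.4}$$

where $A$ measures the speed of convergence in (1.1). Almost sure consistency of the bootstrap is deduced there from (1.4).

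Later work has mostly concerned other resampling schemes. Bücher and Dette [8] proved consistency in probability of multiplier bootstraps under weaker smoothness conditions, and Choudhury, Das and Ghosh [10] treated checkerboard estimators. Bücher, Choi, Effertz and Volgushev [7] obtained finite sample linearizations of $\hat l_n$ with a remainder bound of order $m^{-1/4}(\log m)^{3/4}$, and multiplier bootstrap approximations for large collections of tail statistics. We know of no published improvement of (1.4), no lower bound for $R_n$, and no necessary growth condition for almost sure consistency of this bootstrap.

In this paper we find the exact order of $R_n$ for the best mapping. Under the conditions of Section 2, and apart from the bias, it is $(w_m\log m)^{1/2}$, where $w_m$ is the order of the average edge length in an optimal matching of two uniform samples of size $m$ in $[0,1]^d$. For $d=2$, Ajtai, Komlós and Tusnády [2] showed that $w_m=(\log m/m)^{1/2}$. This is the source of the exponent $3/4$ in our lower bound; the linearization remainder is of smaller order in probability. For $d=2$ we also show that $(\log\log n)^2$ is the exact threshold for a non-decreasing $m$ to give almost sure consistency of the bootstrap.

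The results are stated in Section 2 and illustrated in Section 3. Section 4 and the Appendix contain the proofs.

## 2. Main results

Put $Z_i=(1-F_j(X_i^{(j)}))_{j\le d}$, where $X_i^{(j)}$ is the $j$th coordinate of $\mathbf X_i$, and

$$C_x=\{z:z_j<x_j\text{ for some }j\},\qquad \mu_t(\cdot)=t^{-1}P(Z_1/t\in\cdot).$$

We assume that, for a function $A(t)\to0$ and a continuous function $b$,

$$\mu_t(C_x)=l(x)+A(t)\{b(x)+o(1)\}\quad\text{as }t\downarrow0,\text{ locally uniformly on }(0,\infty)^d. \tag{2.1}$$

This follows from the second order condition of [18]. In place of their bounded second derivatives we assume that

$$\text{the derivatives } l_j=\partial l/\partial x_j\text{ exist and are Lipschitz on a neighbourhood of }B. \tag{2.2}$$

As in [18], the sequence $m$ satisfies

$$m\to\infty,\qquad m/n\to0,\qquad a_n:=\sqrt m\,A(m/n)\to0. \tag{2.3}$$

The lower bounds require non-degeneracy. A *cap* is a non-empty, connected, relatively open subset of a sphere centred at the origin. The condition is as follows.

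**(2.4)** The set $B$ contains a cap $\Sigma$ with the following property. If $d=2$, then $l$ does not coincide on $\Sigma$ with a linear function. If $d\ge3$, then on some open set containing $\Sigma$ the measures $\mu_t$ have densities bounded away from zero and infinity, uniformly for small $t$.

The band in [18] is built on an arc of the unit circle. For that choice of $B$, condition (2.4) says only that $l$ is not linear on the arc. Define

$$w_m=\begin{cases}(\log m/m)^{1/2},&d=2,\\ m^{-1/d},&d\ge3,\end{cases}\qquad \rho_m=(w_m\log m)^{1/2}=\begin{cases}m^{-1/4}(\log m)^{3/4},&d=2,\\ m^{-1/(2d)}(\log m)^{1/2},&d\ge3.\end{cases}$$

**Theorem 2.1.** *Under (2.1)–(2.3) there are maps $g_n$ carrying $F$ to $F_n$ for which*

$$R_n=O_P(|a_n|+\rho_m).$$

*If also $m/\log n\to\infty$, then almost surely*

$$R_n=O\big(|a_n|+(w_m\log n)^{1/2}+m^{-1/4}(\log n)^{3/4}\big).$$

*For $d=2$ the last bound is $O(|a_n|+m^{-1/4}(\log n)^{3/4})$.*

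Write $P^\omega$ for probability given the data. A *pairwise coupling* is a construction in which, under $P^\omega$, the pairs $(\mathbf X_i',\mathbf X_i^*)$, $1\le i\le n$, are independent, with $\mathbf X_i'\sim F$ and $\mathbf X_i^*\sim F_n$. Every mapping gives a pairwise coupling. So do mappings that depend on $i$ or are randomized independently for each $i$.

**Theorem 2.2.** *Assume (2.1)–(2.4), and that either $b$ does not vanish identically on $B$ or $a_n=O(\rho_m)$. There is a constant $c>0$ such that every sequence of pairwise couplings satisfies*

$$P(R_n\ge c\rho_m)\to1\qquad\text{and}\qquad\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}P\big(R_n\le\epsilon(|a_n|+\rho_m)\big)=0.$$

Under these assumptions, therefore, $|a_n|+\rho_m$ is the exact order of the error of the best mapping.

The last theorem concerns the bootstrap itself and involves no coupling. With $\|f\|_B=\sup_B|f|$, let

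$$\Delta_n(t)=P^\omega\big(\sqrt m\,\|\hat l_n^*-\hat l_n\|_B\le t\big)-P\big(\sqrt m\,\|\hat l_n-l\|_B\le t\big).$$

**Theorem 2.3.** *Let $d=2$. Assume (2.1)–(2.4), that $l$ is continuously differentiable on $(0,\infty)^2$, and that $m(n)$ is non-decreasing. Then $\sup_t|\Delta_n(t)|\to0$ almost surely if and only if*

$$m/(\log\log n)^2\to\infty. \tag{2.5}$$

*If (2.5) fails, there are constants $t,c>0$ such that $\liminf_n\Delta_n(t)\le-c$ almost surely.*

**Remark.** The variance of the linear part of the error at $x$ is governed by the mass that the coupling moves across the hyperplanes $z_j=x_j$. Known matching theorems for general distributions [5,20] control the average of this mass over $x$, whereas Theorem 2.1 needs its maximum. We bound the maximum by transporting along the Newtonian field of the sample, an idea taken from the matching literature [3,15]. For Theorem 2.2 we prove a version of the lower bound of [2] for a truncated distance. It shows that every coupling moves much mass across many disjoint slabs.

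Theorem 2.2 does not cover couplings that are not pairwise, and it is not a lower bound for $\Delta_n$.

## 3. An example

Let $Z_1$ have the Clayton distribution function $(\sum_jz_j^{-1}-d+1)^{-1}$, and let $B$ contain a cap. For non-empty $I\subset\{1,\dots,d\}$ put $s_I=\sum_{j\in I}x_j^{-1}$. By inclusion and exclusion,

$$\mu_t(C_x)=\sum_I(-1)^{|I|+1}\{s_I-(|I|-1)t\}^{-1}.$$

Hence (2.1) and (2.2) hold, with $A(t)=t$ and $b=\sum_I(-1)^{|I|+1}(|I|-1)s_I^{-2}$. The function $b$ is analytic, homogeneous and non-zero, so it vanishes identically on no cap. The density of $\mu_t$ is

$$d!\,\prod_jx_j^{-2}\,\Big\{\sum_jx_j^{-1}-(d-1)t\Big\}^{-d-1},$$

which gives (2.4). For $m\to\infty$ with $m=o(n^{2/3})$, the best mapping thus has error of exact order $m^{3/2}/n+\rho_m$.

For $d=2$ this is smallest when $m$ is of order $n^{4/7}(\log n)^{3/7}$, and the error is then of order $n^{-1/7}(\log n)^{9/14}$. Optimizing (1.4) gives $n^{-1/16}(\log n)^{9/16}$.

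In the same bivariate model, take $m=\lceil(\log\log n)^{3/2}\rceil$. Then $\hat l_n$ is strongly consistent by [19], but its bootstrap is not, by Theorem 2.3.

## 4. Proofs

We first fix notation and list the estimates (4.3)–(4.9) on which the theorems rest. These estimates are proved in the Appendix.

Constants $c,C,c_1,\dots$ are positive and do not depend on $n$ or on the coupling, and $n$ is large. We write $w=w_m$ and $\rho=\rho_m$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set.

Fix an integer $T$ with $B\subset(0,T-2)^d$. Put $Y_i=(n/m)Z_i$, $\mu=\mu_{m/n}$ and $\hat\mu=m^{-1}\sum_i\delta_{Y_i}$. Both measures have mass $n/m$, and each marginal of $\mu$ is Lebesgue measure on $[0,n/m]$. Let

$$H(x)=\hat\mu(C_x),\qquad \bar H(x)=\mu(C_x),\qquad H_j(s)=H(se_j),$$

where $e_j$ is the $j$th unit vector. Let $Q_j(s)$ be the $(\lfloor ms\rfloor+1)$th smallest of the $j$th coordinates of the $Y_i$, and put $Q(x)=(Q_j(x_j))_{j\le d}$. Almost surely,

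$$\hat l_n(x)=H(Q(x)),\qquad H_j(Q_j(s))\le s<H_j(Q_j(s)+). \tag{4.1}$$

Primes and stars denote the same objects for the other two samples, and (4.1) holds for them too. Set

$$\alpha=\sqrt m(H-\bar H),\qquad\alpha'=\sqrt m(H'-\bar H),\qquad\alpha^*=\sqrt m(H^*-H),$$

with $\alpha_j(s)=\alpha(se_j)$ and $\alpha_j^*(s)=\alpha^*(se_j)$. For $f$ on $[0,T]^d$, let $\|f\|$ be its supremum norm, and let

$$\operatorname{osc}(f,\delta)=\sup_{\max_j|x_j-y_j|\le\delta}|f(x)-f(y)|,\qquad Lf(x)=f(x)-\sum_jl_j(x)f(x_je_j).$$

Since $0\le l_j\le1$, we have $\|Lf\|_B\le(d+1)\|f\|$.

We use Bernstein's inequality in the following form. If the $\zeta_i$ are independent, $|\zeta_i|\le1$ and $\sum_iE\zeta_i^2\le mv$, then for $u\ge1$ and any fixed $K$,

$$P\Big(\Big|m^{-1/2}\sum_i(\zeta_i-E\zeta_i)\Big|>C_K\big(\sqrt{vu}+u/\sqrt m\big)\Big)\le e^{-Ku}. \tag{4.2}$$

When $u\ge\log m$, this can be applied simultaneously to a number of sums that is polynomial in $m$.

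*Linearization.* For $\log m\le u\le m$ and $u/m\le\delta\le T$,

$$P\big(\operatorname{osc}(f,\delta)>C\sqrt{\delta u}\big)\le e^{-u}\quad\text{and}\quad E\|f\|\le C,\qquad f=\alpha,\alpha',\alpha^*. \tag{4.3}$$

Let $D_n(x)$ be the difference inside the absolute value in (1.3), and define $\varepsilon_n$ by

$$D_n=L(\alpha^*-\alpha')-a_nb+\varepsilon_n. \tag{4.4}$$

Under (2.1)–(2.3), for every coupling and for $\log m\le u=o(m)$,

$$P\big(\|\varepsilon_n\|_B>C(|a_n|+m^{-1/4}u^{3/4})\big)\le Ce^{-u}, \tag{4.5}$$

$$\|\varepsilon_n\|_B=o_P(|a_n|+\rho). \tag{4.6}$$

*A map with few crossings.* Let $\Gamma=m^{-1}\mathbf Z\cap[0,T]$. For every $F$ there is a data-dependent map $g$ carrying $\mu$ to $\hat\mu$ such that, for $\log m\le u\le m$, with probability at least $1-e^{-u}$,

$$\max_j\max_{s\in\Gamma}\mu\{z:I(z_j<s)\ne I(g(z)_j<s)\}\le C\big(w+\sqrt{u/m}\big). \tag{4.7}$$

*The cost of an arbitrary coupling.* Under (2.2) and (2.4) there is a point $x^0\in\Sigma$ such that

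$$\epsilon\cdot\nabla l(x^0)\notin\mathbf Z\quad\text{for all }\epsilon\in\{-1,0,1\}^d\setminus\{0\}, \tag{4.8}$$

and with the following further property. Let $V=\{z:\max_j|z_j-x_j^0|<\eta\}$, with $\eta>0$ small and fixed. Let $r=m^{-3/10}$ if $d=2$, and $r=w$ if $d\ge3$. Suppose that (2.1) and (2.3) hold and $a_n=O(\rho)$. Then, with probability tending to one, every measure $\pi$ with marginals $\mu$ and $\hat\mu$ satisfies

$$\mathcal W(\pi):=\int_{\{z\in V\text{ or }z'\in V\}}\min(|z-z'|,r)\,d\pi(z,z')\ge c_1w. \tag{4.9}$$

The constant $c_1$ does not depend on the bound for $|a_n|/\rho$.

**Proof of Theorem 2.1.** Take $Y_i^*=g(Y_i')$ with $g$ as in (4.7). In the original coordinates this defines $g_n$.

If exactly one of $z$ and $g(z)$ lies in $C_x$, then $I(z_j<x_j)\ne I(g(z)_j<x_j)$ for some $j$. So on the event (4.7), for $x\in\Gamma^d$, we may apply (4.2) under $P^\omega$ to

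$$\zeta_i=I(Y_i^*\in C_x)-I(Y_i'\in C_x),$$

with $v=C(w+\sqrt{u/m})$. Points outside the grid are handled by (4.3) with $\delta=u/m$. Since $u/\sqrt m\le m^{-1/4}u^{3/4}$, we obtain

$$\|\alpha^*-\alpha'\|\le C\big(\sqrt{wu}+m^{-1/4}u^{3/4}\big)$$

with probability at least $1-Ce^{-u}$. By (4.4) and (4.5),

$$P\Big(R_n>C\big(|a_n|+\sqrt{wu}+m^{-1/4}u^{3/4}\big)\Big)\le Ce^{-u},\qquad\log m\le u=o(m).$$

The choice $u=\log m$ proves the first statement. The choice $u=2\log n$ and the Borel–Cantelli lemma prove the second. □

**Proof of Theorem 2.2.** The second statement is equivalent to $P(R_n\le\epsilon_n(|a_n|+\rho))\to0$ for every sequence $\epsilon_n\to0$. By passing to subsequences, we may assume that $|a_n|/\rho$ is bounded or tends to infinity. Steps 1–3 treat the bounded case, with a constant $c$ that does not depend on the bound.

We use the Berry–Esseen theorem in dimensions one and two [4]. If independent centred vectors $\xi_i$ have a sum with identity covariance, then the law of the sum differs from the standard normal law by at most $C\sum_iE|\xi_i|^3$ on every convex set.

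*Step 1: many slabs are crossed.* For each $j$ define a curve $x(s)$ through $x^0$ by

$$x_j(s)=s,\qquad x_i(s)=x_i^0\Big(\frac{|x^0|^2-s^2}{|x^0|^2-(x_j^0)^2}\Big)^{1/2}\quad(i\ne j).$$

All its coordinates are monotone in $s$. By (4.8) we can choose $\eta,\gamma>0$ such that, for $|s-x_j^0|\le3\eta$, these curves are Lipschitz, lie in $\Sigma$, and satisfy

$$\operatorname{dist}\big(\epsilon\cdot\nabla l(x(s)),\mathbf Z\big)\ge\gamma\quad\text{for all }\epsilon\in\{-1,0,1\}^d\setminus\{0\}. \tag{4.10}$$

By (4.3) and (4.9), with probability tending to one the data have three properties:

- (4.9) holds;
- $H(T,\dots,T)\le2dT$;
- every slab $\{s\le z_j<s+r\}$ with $0\le s\le T-r$ has $\hat\mu$-measure at most $2r$.

Fix such data. The measure $\pi=m^{-1}\sum_iP^\omega((Y_i',Y_i^*)\in\cdot)$ has marginals $\mu$ and $\hat\mu$. Put

$$\chi_j(s)=\pi\{(z,z'):\text{exactly one of }z_j,z_j'\text{ lies in }[s,s+r)\},$$

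and $I_j=[x_j^0-2\eta,x_j^0+2\eta]$. Then $\chi_j\le3r$ on $I_j$.

If $z$ or $z'$ lies in $V$, the pair $(z,z')$ is counted in $\chi_j(s)$ for a set of $s\in I_j$ of length at least $\min(|z_j-z_j'|,r)$. Hence $\sum_j\int_{I_j}\chi_j\ge\mathcal W(\pi)\ge c_1w$. It follows that, for some $j$, the set $\{s\in I_j:\chi_j(s)\ge c_2w\}$ has length at least $c_1w/(6dr)$, where $c_2=c_1/(8d\eta)$.

This set contains at least $cw/r^2$ points at mutual distance at least $r$. So there are $M=\lfloor m^{1/(10d)}\rfloor$ disjoint intervals $[s_k,s_k+r)$ with $s_k\in I_j$ and $\chi_j(s_k)\ge c_2w$.

*Step 2: variances and correlations.* On the $j$th curve put $x^k=x(s_k)$ and $y^k=x(s_k+r)$. Define

$$h_k(z)=I(z\in C_{y^k})-I(z\in C_{x^k})-\sum_{p=1}^dl_p(x^k)\{I(z_p<y_p^k)-I(z_p<x_p^k)\},$$

$$\zeta_{ik}=h_k(Y_i^*)-h_k(Y_i'),\qquad S_k=m^{-1/2}\sum_i(\zeta_{ik}-E^\omega\zeta_{ik}).$$

Let $\sigma_k^2$ be the conditional variance of $S_k$, and let $v_k=\int\{h_k(z')-h_k(z)\}^2d\pi$.

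The difference $h_k(z')-h_k(z)$ is an integer minus $\epsilon\cdot\nabla l(x^k)$, with $\epsilon\in\{-1,0,1\}^d$. For the pairs counted in $\chi_j(s_k)$ we have $\epsilon_j\ne0$. Thus (4.10) gives $v_k\ge\gamma^2c_2w$. Also $P^\omega(\zeta_{ik}\ne0)\le3dTm/n\le1/2$, so that $(E^\omega\zeta_{ik})^2\le\frac12E^\omega\zeta_{ik}^2$. Therefore

$$\sigma_k^2\ge v_k/2\ge c_3w.$$

The function $h_k$ vanishes outside $d$ slabs, one for each coordinate. In each coordinate the slabs belonging to different $k$ are disjoint. So for any pair $(z,z')$ at most $2d$ of the differences $h_k(z')-h_k(z)$ are non-zero. By the Cauchy–Schwarz inequality, for all real $t_k$,

$$\operatorname{Var}^\omega\Big(\sum_kt_kS_k\Big)\le2d\sum_kt_k^2v_k\le4d\sum_kt_k^2\sigma_k^2.$$

The correlation matrix $(\varrho_{kk'})$ of the $S_k$ thus has operator norm at most $4d$ and trace $M$. Hence $\sum_{k,k'}\varrho_{kk'}^2\le4dM$, and $\sum_{k,k'}|\varrho_{kk'}|\le CM^{3/2}$.

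*Step 3: one increment is large.* Let $\beta_k=a_n\{b(y^k)-b(x^k)\}$. Let $N$ be the number of $k$ for which

$$|S_k-\beta_k|>\tfrac12\sigma_k\sqrt{\log M}.$$

The summands of $S_k/\sigma_k$ are bounded by $C(mw)^{-1/2}\le Cm^{-1/4}$. Among intervals of a given length, the centred one has the largest normal probability. The Berry–Esseen theorem therefore gives

$$E^\omega N\ge M\big\{cM^{-1/8}(\log M)^{-1/2}-Cm^{-1/4}\big\}\ge M^{5/6}.$$

The covariance of the $k$th and $k'$th indicators in $N$ is at most $C(|\varrho_{kk'}|+m^{-1/4})$. This is trivial if $|\varrho_{kk'}|>1/2$. Otherwise apply the bivariate Berry–Esseen theorem to the complementary rectangle, and use that a normal pair with correlation $\varrho$ is within $C|\varrho|$ of an independent pair in total variation. Chebyshev's inequality now gives

$$P^\omega(N=0)\le C(M^{3/2}+M^2m^{-1/4})M^{-5/3}\to0.$$

So with probability tending to one, $\max_k|S_k-\beta_k|\ge c_4\rho$. By (2.2) and (4.4),

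$$|S_k-\beta_k|\le|D_n(y^k)-D_n(x^k)|+2\|\varepsilon_n\|_B+Cr\|\alpha^*-\alpha'\|.$$

The last two terms are $o_P(\rho)$, by (4.3), (4.6) and $r=o(\rho)$. Hence $P(R_n\ge c_4\rho/3)\to1$, which proves both statements in the bounded case.

*Step 4: dominant bias.* Let $|a_n|/\rho\to\infty$, and choose $x\in B$ with $b(x)\ne0$. Given the data, $S=L(\alpha^*-\alpha')(x)$ is a sum of independent centred terms bounded by $C/\sqrt m$. Let $\sigma^2$ be its variance, and let $0<\epsilon<\min(1,|b(x)|/2)$.

Use Chebyshev's inequality if $\sigma^2\le\epsilon a_n^2$, and the Berry–Esseen theorem otherwise. In either case,

$$P^\omega\big(|S-a_nb(x)|\le\epsilon|a_n|\big)\le C\sqrt\epsilon+\frac{C}{\sqrt{\epsilon m}\,|a_n|}.$$

The last term tends to zero. By (4.4) and (4.6), $P(R_n\le\epsilon_n|a_n|)\to0$ for every sequence $\epsilon_n\to0$. Both statements follow. □

**Proof of Theorem 2.3.** Let $\Lambda$ be the exponent measure on $[0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$, determined by $\Lambda(C_x)=l(x)$. Let $W$ be the continuous centred Gaussian process on $[0,T]^2$ with covariance $\Lambda(C_x\cap C_y)$.

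We have $\alpha\Rightarrow W$. Also $\alpha^*\Rightarrow W$ under $P^\omega$ along any sequence of data sets with $\|H-l\|\to0$. Both facts follow from the central limit theorem for triangular arrays [21, Section 2.11.1]. Indeed, the $C_x$ form a Vapnik–Chervonenkis class, the summands are bounded by $m^{-1/2}$, and the covariances converge uniformly.

By Lemma 4.2, $\sqrt m(\hat l_n-l)\Rightarrow LW$ on $B$. By (4.8), $LW(x^0)$ has positive variance. The norm of a non-zero centred Gaussian element of a separable Banach space has a continuous distribution function [6, Section 4.4]. So the second term of $\Delta_n(t)$ converges to $P(\|LW\|_B\le t)$ uniformly in $t$.

*Step 1: a local expansion.* Choose $\kappa>0$ with $B\subset(\kappa,T-2)^2$. Fix a sequence of data sets with $\|H-l\|\to0$; here $o_P$ refers to $P^\omega$. Then $Q_j(s)=s+o(1)$ and $Q_j^*(s)=s+o_P(1)$, uniformly on $[0,T-1]$.

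Call $\alpha$ *flat* on rectangles $U_n=I_{n1}\times I_{n2}\subset[\kappa,T]^2$ if the oscillations at scale $m^{-1/2}$ of $\alpha$ on $U_n$, and of $\alpha_j$ on $I_{nj}$, tend to zero. In that case (2.1) and (2.3) give, for $y,y'\in U_n$ with $y'-y\to0$,

$$H_j(y_j')-H_j(y_j)=y_j'-y_j+o(m^{-1/2}+|y'-y|),$$

$$H(y')-H(y)=\nabla l(y)\cdot(y'-y)+o(m^{-1/2}+|y'-y|).$$

Hence, uniformly over $y,y'\in U_n$ with $H_j(y_j')-H_j(y_j)=O(m^{-1/2})$ for $j=1,2$,

$$H(y')-H(y)=\sum_jl_j(y)\{H_j(y_j')-H_j(y_j)\}+o(m^{-1/2}). \tag{4.11}$$

Since $\alpha^*\Rightarrow W$, the same holds for $H^*$ with $o_P$ in place of $o$.

Suppose that $Q(x)$ and $Q^*(x)$ are interior points of $U_n$. The jumps of $H_j$ and $H_j^*$ there are negligible, so (4.1) gives

$$\sqrt m\{H_j(Q_j^*(x_j))-H_j(Q_j(x_j))\}=-\alpha_j^*(x_j)+o_P(1).$$

Now $\sqrt m(\hat l_n^*-\hat l_n)=\alpha^*\circ Q^*+\sqrt m(H\circ Q^*-H\circ Q)$. Thus (4.11) yields, uniformly over such $x\in B$,

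$$\sqrt m\{\hat l_n^*(x)-\hat l_n(x)\}=L\alpha^*(x)+o_P(1). \tag{4.12}$$

*Step 2: sufficiency.* It is enough to prove that $\operatorname{osc}(\alpha,m^{-1/2})\to0$ almost surely. This implies $\|H-l\|\to0$ and flatness on $[\kappa,T]^2$, so (4.12) then holds on all of $B$.

Put $N_n(y)=\sum_{i\le n}\{I(Z_i\in C_y)-P(Z_1\in C_y)\}$. Let $\|N_n\|_{k,p}$ be its oscillation at scale $\sqrt p\,2^{-k}$ on $[0,Tp2^{-k}]^2$. If $2^k\le n<2^{k+1}$ and $m(n)=p$, then

$$\operatorname{osc}(\alpha,m^{-1/2})\le p^{-1/2}\|N_n\|_{k,p}.$$

Partial sums $S_n$ of independent identically distributed vectors satisfy $P(\max_{n\le n_0}\|S_n\|>t)\le9P(\|S_{n_0}\|>t/30)$; see [17]. Apply (4.3) with $(2^{k+1},2p)$ in place of $(n,m)$, with $\delta=p^{-1/2}$ and $u=c\epsilon^2\sqrt p$. For fixed $\epsilon\in(0,1)$ and large $p$ we get

$$P\Big(\max_{n\le2^{k+1}}\|N_n\|_{k,p}>\epsilon\sqrt p\Big)\le9\exp(-c\epsilon^2\sqrt p).$$

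Sum over the values $p\ge m(2^k)$ that $m$ takes in the block. The result is $O(\exp\{-c\epsilon^2\sqrt{m(2^k)}/2\})$, which is summable in $k$ under (2.5). The Borel–Cantelli lemma completes this step.

*Step 3: an empty strip occurs infinitely often.* Suppose that (2.5) fails, and put $n_k=2^{k^2}$. Since $m$ is non-decreasing, there is a $C_0$ such that

$$\mathcal K=\{k:m(n_k)\le C_0^2(\log k)^2\}$$

contains all integers of $[K/2,K]$ for infinitely many $K$. Thus $\sum_{k\in\mathcal K}k^{-1/2}=\infty$. Put $\theta=1/(4C_0)$.

By (4.8), $0<l_1(x^0)<1$. The set $B\setminus\{x_1=s\}$ is dense in $B$ for all but countably many $s$. Moving $x^0$ slightly along $\Sigma$, we may assume this for $s_0=x_1^0$. Choose $t_0\in(x_2^0,T)$ with $q:=l_1(s_0,t_0)>0$, and set

$$s_1=s_0+\theta m^{-1/2},\qquad G_n=[s_0,s_1)\times[0,t_0),\qquad p_n=P(Y_1\in G_n)\le\theta\sqrt m/n.$$

Let $\tilde\alpha(x)=\sqrt m\{H(x)-\mu(C_x\setminus G_n)/(1-p_n)\}$, and define the event

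$$\mathcal E_n=\{\hat\mu(G_n)=0,\ \operatorname{osc}(\tilde\alpha,m^{-1/2})\le m^{-1/5}\}.$$

Given $\hat\mu(G_n)=0$, the observations are independent and identically distributed, and $\tilde\alpha$ is their centred empirical process. Lemma 4.1 therefore gives $P(\mathcal E_n)\ge\frac12(1-p_n)^n\ge\frac12e^{-2\theta\sqrt m}$. In particular, $P(\mathcal E_{n_k})\ge\frac12k^{-1/2}$ for large $k\in\mathcal K$.

For each $k$, replace the first $n_{k-1}$ observations in $\mathcal E_{n_k}$ by fresh independent copies. The new events are independent and have the same probabilities. Since $\mathcal E_n$ depends only on the observations in $C_{(T,T)}$, the old and new events differ with probability at most $4Tm(n_k)n_{k-1}/n_k$. This is summable over $\mathcal K$. By the two Borel–Cantelli lemmas, $\mathcal E_n$ occurs infinitely often, almost surely.

*Step 4: the effect of the strip.* Fix the data, and let $n\to\infty$ through values for which $\mathcal E_n$ occurs. Then $\|H-l\|\to0$ and, uniformly in $x$,

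$$\alpha(x)=\tilde\alpha(x)-\sqrt m\,\mu(C_x\cap G_n)+o(1).$$

The function $\sqrt m\,\mu(C_x\cap G_n)$ is constant for $x_1\ge s_1$. For $x_1\le s_0$ it vanishes when $x_2=0$, and converges to $\theta\{1-l_1(s_0,x_2\wedge t_0)\}$ uniformly in $x_2\in[\kappa,T]$. Hence $\alpha$ is flat on both $[\kappa,s_0]\times[\kappa,T]$ and $[s_1,T]\times[\kappa,T]$. So (4.12) holds at every fixed $x\in B$ with $x_1\ne s_0$.

Let $x^n,y^n\in\Sigma$ have first coordinates $H_1(s_0)$ and $H_1(s_1)$. Both points tend to $x^0$, and

$$y_1^n-x_1^n=(q\theta+o(1))m^{-1/2},\qquad|y^n-x^n|=O(m^{-1/2}).$$

By (4.1), $\hat l_n(x^n)=H(s_0,Q_2(x_2^n))$ and $\hat l_n(y^n)=H(s_1,Q_2(y_2^n))$. Every observation with first coordinate in $[s_0,s_1)$ has second coordinate at least $t_0>Q_2(x_2^n)$. Therefore

$$H(s_1,Q_2(x_2^n))-H(s_0,Q_2(x_2^n))=y_1^n-x_1^n.$$

Applying (4.11) on the line $\{z_1=s_1\}$, we obtain

$$\hat l_n(y^n)-\hat l_n(x^n)=(y_1^n-x_1^n)+l_2(x^0)(y_2^n-x_2^n)+o(m^{-1/2}).$$

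On the bootstrap event $\{\alpha_1^*(s_0)>2\theta\}$ we have $H_1^*(s_0)>y_1^n$, and hence $Q_1^*(x_1^n)\le Q_1^*(y_1^n)<s_0$. On this event, (4.11) for $H^*$ gives

$$\hat l_n^*(y^n)-\hat l_n^*(x^n)=l_1(x^0)(y_1^n-x_1^n)+l_2(x^0)(y_2^n-x_2^n)+o_P(m^{-1/2}).$$

So on this event the increment of $\sqrt m(\hat l_n^*-\hat l_n)$ from $x^n$ to $y^n$ is $-3t+o_P(1)$, where $t=\{1-l_1(x^0)\}q\theta/3>0$. Consequently

$$P^\omega\big(\sqrt m\,\|\hat l_n^*-\hat l_n\|_B\le t,\ \alpha_1^*(s_0)>2\theta\big)\to0.$$

On the complementary event, use (4.12) on finite subsets of $B\setminus\{x_1=s_0\}$, and let these increase to a dense subset of $B$. Along our sequence,

$$\limsup P^\omega\big(\sqrt m\,\|\hat l_n^*-\hat l_n\|_B\le t\big)\le P\big(\|LW\|_B\le t,\ W(s_0,0)\le2\theta\big).$$

Hence $\liminf_n\Delta_n(t)\le-c$ almost surely, where $c=P(\|LW\|_B\le t,\ W(s_0,0)>2\theta)$.

It remains to show that $c>0$. Let $\phi$ be the tent function of height $3\theta$ centred at $s_0$, with half-width $h$. Put $f(x)=\int_{C_x}\phi'(z_1)\,d\Lambda(z)$. This function belongs to the Cameron–Martin space of $W$, and hence to the support of its law [6, Section 3.6]. We have $f(x_1,0)=\phi(x_1)$. As $h\downarrow0$, uniformly in $x_1\ge0$ and $x_2\in[\kappa,T]$,

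$$f(x)=-\int_{x_1}^\infty\phi'(s)\,l_1(s,x_2)\,ds=\phi(x_1)\,l_1(s_0,x_2)+o(1).$$

Thus $\|Lf\|_B\to0$, while $f(s_0,0)=3\theta$. For small $h$, a neighbourhood of $f$ is contained in the event defining $c$. □

## Appendix

We begin with two lemmas of a standard kind. For the original sample, more general linearizations are given in [7].

**Lemma 4.1.** *The bounds (4.3) hold whenever the $Y_i$ are independent and identically distributed in $[0,\infty)^d$ and the marginals of $\mu=(n/m)P(Y_1\in\cdot)$ have densities at most $2$. The constants depend only on $d$ and $T$.*

**Proof.** By (4.2), outside an event of probability $e^{-u}/2$, every slab $\{s\le z_j<s'\}$ with $s<s'$ in $\Gamma$ has $\hat\mu$-measure at most $C(s'-s+u/m)$. Then both $\nu=\mu$ and $\nu=\hat\mu$ satisfy

$$\nu(C_x\triangle C_y)\le C(|x-y|+u/m),\qquad x,y\in[0,T]^d.$$

Let $f$ be the centred process of a sample drawn from $\nu$. Outside a further event of probability $e^{-u}/2$, (4.2) bounds by $C\sqrt{\delta u}$ all increments of $f$ between points of $\Gamma^d$ whose coordinates differ by at most $3\delta$.

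If $\underline x\le x\le\bar x$ are the nearest grid points, monotonicity gives

$$f(\underline x)-Cu/\sqrt m\le f(x)\le f(\bar x)+Cu/\sqrt m.$$

Since $u/\sqrt m\le\sqrt{\delta u}$, the first bound follows.

For a Vapnik–Chervonenkis class, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope [21, Theorem 2.14.1]. This gives $E\|f\|\le C\,E\,\nu(C_{(T,\dots,T)})^{1/2}\le C$. □

**Lemma 4.2.** *Assume (2.1)–(2.3). Let $\tilde H$ be one of $H,H',H^*$, let $\tilde l$ be the corresponding estimator, and put $f=\sqrt m(\tilde H-\bar H)$. There is a $\delta_0>0$ such that, whenever $\|f\|/\sqrt m<\delta\le\delta_0$,*

$$\|\sqrt m(\tilde l-l)-Lf-a_nb\|_B\le C\{\operatorname{osc}(f,\delta)+\sqrt m\,\delta^2\}+|a_n|\,e(n,\delta).$$

*Here $e(n,\delta)$ is non-random and tends to zero as $n\to\infty$ and $\delta\to0$.*

**Proof.** Let $y=\tilde Q(x)$ be the vector of quantiles belonging to $\tilde H$. Since $\tilde H_j(s)=s+m^{-1/2}f(se_j)$, (4.1) gives

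$$|y_j-x_j|<\delta,\qquad|\sqrt m(y_j-x_j)+f(x_je_j)|\le\operatorname{osc}(f,\delta).$$

Now write

$$\sqrt m\{\tilde l(x)-l(x)\}=f(y)+\sqrt m\{\bar H(y)-l(y)\}+\sqrt m\{l(y)-l(x)\}.$$

Replace $f(y)$ by $f(x)$ in the first term. Apply (2.1) and the continuity of $b$ to the second, and Taylor's formula with (2.2) to the third. □

**Proof of (4.5) and (4.6).** Apply Lemma 4.2 with $f=\alpha+\alpha^*$, $f=\alpha$ and $f=\alpha'$, and subtract.

By (4.3) with $\delta=T$, all three norms are at most $C\sqrt u$ with probability at least $1-Ce^{-u}$. We may then take $\delta$ of order $\sqrt{u/m}$ in Lemma 4.2, and a second use of (4.3) gives (4.5).

For (4.6), the three norms are $O_P(1)$. So we may take $\delta=K/\sqrt m$, on an event whose probability is close to one when $K$ is large. By (4.3) with $u=\log m$,

$$\|\varepsilon_n\|_B=O_P\big(m^{-1/4}(\log m)^{1/2}\big)+o_P(|a_n|).$$

Since $m^{-1/4}(\log m)^{1/2}=o(\rho)$, this proves (4.6). □

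**Proof of (4.7).** Let $k(z)=z/(s_d|z|^d)$, where $s_d$ is the area of the unit sphere. Put $y^\infty=(T+1,\dots,T+1)$, and let $p(y)$ be the coordinatewise minimum of $y$ and $y^\infty$. Define the vector fields

$$K_y(z)=k(z-p(y))-k(z-y^\infty),\qquad v=\int K_y\,d(\mu-\hat\mu)(y).$$

The field $K_y$ vanishes unless $y\in C_{y^\infty}$, and this set has $\mu$-measure at most $d(T+1)$.

We need only the normal components of these fields on the hyperplanes $\{z_j=s\}$, $s\in\Gamma$. Almost surely these hyperplanes carry no mass of $\mu$ or $\hat\mu$. On any hyperplane not containing $y$, the normal component of $k(\cdot-y)$ has $L^1$ norm $1/2$. Hence that of $K_y$ has $L^1$ norm at most $1$. Let

$$\Phi_{j,s}=\int_{\{z_j=s\}}|v\cdot e_j|.$$

*Construction of the map.* The hyperplanes cut $\mathbf R^d$ into finitely many cells, and $y$ and $p(y)$ lie in the same cell. Since $K_y(z)=O(|z|^{-d})$ at infinity, Gauss's theorem shows that the flux of $K_y$ out of a cell $R$, bounded or not, is $I(y\in R)-I(y^\infty\in R)$. By Fubini's theorem, the flux of $v$ out of $R$ is $\mu(R)-\hat\mu(R)$.

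The fluxes through common faces thus form a flow on the finite graph of cells, with net outflow $\mu(R)-\hat\mu(R)$ at $R$. Such a flow is a sum of flows along cycles and along paths from sources to sinks, all following the direction of the flow [1, Section 3.5]. Discard the cycles, leave mass $\min\{\mu(R),\hat\mu(R)\}$ in each cell, and move the rest along the paths.

This gives masses $\pi_{RR'}\ge0$ with row sums $\mu(R)$ and column sums $\hat\mu(R')$. A path between opposite sides of $\{z_j=s\}$ uses a face in that hyperplane. So the total mass moved between the two sides is at most $\Phi_{j,s}$.

The first marginal of $\mu$ has no atoms. We can therefore cut each cell $R$, according to the first coordinate, into one piece for each observation, giving mass $\pi_{RR'}/(m\hat\mu(R'))$ to each observation in $R'$. Let $g$ send each piece to its observation. Every observation receives mass $1/m$, so $g$ carries $\mu$ to $\hat\mu$. Fixed orderings of the cells, paths and observations make the construction measurable. The left side of (4.7) is at most $\max_{j,s}\Phi_{j,s}$.

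*The mean of $\Phi_{j,s}$.* Put $h=m^{-1/d}$. The part of $v$ coming from $\{y:|y_j-s|\le h\}$ contributes at most $4h\le4w$ to $E\Phi_{j,s}$.

For the remaining part use the inequality $\|f\|_1^2\le C\int f^2(\xi)(1+|\xi|)^d\,d\xi$ on $\mathbf R^{d-1}$, which follows from the Cauchy–Schwarz inequality. For $0<a\le T+1$,

$$\int_{\mathbf R^{d-1}}\frac{a^2(1+|\xi|)^d}{(a^2+|\xi|^2)^d}\,d\xi\le Ca^{1-d}.$$

As $p(y)$ stays in a bounded set, the squared weighted $L^2$ norm of $K_y\cdot e_j$ on $\{z_j=s\}$ is at most $C(1+|y_j-s|^{1-d})$. By independence, and because the marginals of $\mu$ are Lebesgue measure, the remaining part has expected squared $L^1$ norm at most

$$\frac Cm\Big(1+\int_h^1a^{1-d}\,da\Big)\le Cw^2.$$

Hence $E\Phi_{j,s}\le Cw$.

*Concentration.* Let $\ell_i\le1$ be the $L^1$ norm of $K_{Y_i}\cdot e_j$ on the hyperplane. If the $Y_i$ are revealed one at a time, the $i$th martingale difference of $m\Phi_{j,s}$ is bounded by $\ell_i+E\ell_i\le2$. The conditional variances sum to at most $\sigma^2=4d(T+1)m$.

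Freedman's inequality [13] bounds the probability of an upward deviation $t$ by $\exp\{-t^2/(2\sigma^2+4t)\}$. Take $t=C\sqrt{mu}$ and sum over the $O(m)$ pairs $(j,s)$. This proves (4.7). □

**Proof of (4.8).** On the open cone generated by $\Sigma$, the gradient $\nabla l$ is locally Lipschitz and homogeneous of degree zero. The Hessian $\mathsf H=(l_{ij})$ therefore exists almost everywhere, is symmetric, and satisfies $\mathsf Hx=0$. Let $\mathcal N$ be the subcone on which all its off-diagonal entries are negative. We first show that $|\mathcal N|>0$.

For $d=2$, the function $-l_{12}\ge0$ is the density of $\Lambda$ on the cone. If $\mathcal N$ were null, then $\mathsf Hx=0$ would force $\mathsf H=0$ almost everywhere. Then $l$ would be linear on the cone, contrary to (2.4).

For $d\ge3$, the mixed second difference of $l$ at $x$, with step $h$ in directions $i$ and $j$, equals

$$-\Lambda\{z\ge x:\ z_i<x_i+h,\ z_j<x_j+h\}.$$

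By (2.4), this is at most $-ch^2$ for small $h$ and for $x$ near a given point of $\Sigma$. So again $|\mathcal N|>0$.

The identity $\mathsf Hx=0$ gives

$$\epsilon^{\mathrm T}\mathsf H\epsilon=-\sum_{i<j}l_{ij}x_ix_j\Big(\frac{\epsilon_i}{x_i}-\frac{\epsilon_j}{x_j}\Big)^2.$$

Thus for $\epsilon\ne0$ the gradient $\mathsf H\epsilon$ of $\epsilon\cdot\nabla l$ is non-zero almost everywhere on $\mathcal N$. The gradient of a Lipschitz function vanishes almost everywhere on each level set. So (4.8) holds at almost every point of $\mathcal N$.

Choose such a point that is also a density point of $\mathcal N$, and rescale it to a point $x^0\in\Sigma$. Every neighbourhood of $x^0$ has positive $\Lambda$-measure. This follows from the density property if $d=2$, and from (2.4) if $d\ge3$. □

**Proof of (4.9).** For $d\ge3$ we use the classical volume argument of [11]. By (2.4), $\mu(V)\ge c$ and $\mu$ has a bounded density on $V$. With probability tending to one, at most $Cm$ observations lie within distance $1$ of $V$. For a small constant $\epsilon\in(0,1)$, the balls of radius $\epsilon w$ around them cover at most half of the $\mu$-mass of $V$. The other half must move at least $\epsilon w$, so $\mathcal W(\pi)\ge\epsilon w\mu(V)/2$.

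Now let $d=2$. Let $V'$ be the square concentric with $V$ and of half its side. Let $\varphi\ge0$ be smooth and supported in the unit disc, with $\int\varphi^2=1$. Let $\mathcal H$ be the set of powers of two in $[m^{-1/3},r]$; its cardinality is of order $\log m$. Define

$$T_h(y)=\frac1h\int\varphi\Big(\frac{y-z}h\Big)\,d(\hat\mu-\mu)(z),\qquad S(y)=\Big(\sum_{h\in\mathcal H}T_h(y)^2\Big)^{1/2}.$$

We show that every $\pi$ satisfies

$$|\{y\in V':S(y)\ge t\}|\le C\,\mathcal W(\pi)/t,\qquad t>0, \tag{4.13}$$

and that, with probability tending to one,

$$|\{y\in V':S(y)\ge cw\}|\ge c. \tag{4.14}$$

Together these give (4.9).

To prove (4.13), write

$$T_h(y)=\frac1h\int\Big\{\varphi\Big(\frac{y-z'}h\Big)-\varphi\Big(\frac{y-z}h\Big)\Big\}\,d\pi(z,z').$$

For $y\in V'$, only pairs with an endpoint in $V$ contribute. Call such a pair long if $|z-z'|>r$, and short otherwise.

The square function formed from the long pairs has $L^1$ norm at most

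$$C\sum_{h\in\mathcal H}h\,\pi(\text{long})\le Cr\,\pi(\text{long})\le C\,\mathcal W(\pi),$$

so Markov's inequality applies to it.

For the short pairs define the vector measure

$$J=\int_{\text{short}}\int_0^1(z'-z)\,\delta_{z+s(z'-z)}\,ds\,d\pi(z,z').$$

Its total variation is at most $\mathcal W(\pi)$. The contribution of the short pairs to $T_h$ is $-\sum_j(\partial_j\varphi)_h*J_j$, where $\psi_h=h^{-2}\psi(\cdot/h)$.

For a smooth compactly supported $\psi$ with integral zero, the weak type Littlewood–Paley inequality [14, Theorem 6.1.2] states that

$$\Big|\Big\{\Big(\sum_{h\in2^{\mathbf Z}}|\psi_h*f|^2\Big)^{1/2}>t\Big\}\Big|\le C_\psi\|f\|_1/t.$$

For finitely many $h$ it extends to finite measures by mollification. Applying it with $\psi=\partial_j\varphi$ proves (4.13).

To prove (4.14), let $\lambda=-l_{12}$ be the density of $\Lambda$ on $V$. Since $\Lambda(V')>0$, there are $\lambda_0>0$ and a set $E\subset V'$ of positive measure, consisting of Lebesgue points of $\lambda$, on which $\lambda\ge\lambda_0$.

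For smooth $\psi$ supported in $V$, integration by parts gives

$$\int\psi\,d(\mu-\Lambda)=-\int(\bar H-l)\,\partial_1\partial_2\psi.$$

Since $a_n=O(\rho)$, we have $\sup_V|\bar H-l|=O(m^{-3/4}\log m)$. So for $y\in E$, uniformly in $h\in\mathcal H$,

$$\frac1{h^2}\int\varphi^2\Big(\frac{y-z}h\Big)\,d\mu(z)=\lambda(y)+o(1)+O(m^{-1/12}\log m).$$

Thus $\sqrt m\,T_h(y)$ is a sum of independent centred terms bounded by $Cm^{-1/6}$, with variance tending to $\lambda(y)$. For distinct $y,y'\in E$ the two kernels eventually have disjoint supports, and the covariance tends to zero. Along any sequence $h\in\mathcal H$, the variables $\sqrt m\,T_h(y)$ and $\sqrt m\,T_h(y')$ are therefore asymptotically independent and normal.

Let $\vartheta_h$ be the proportion of $E$ on which $\sqrt m\,|T_h|\ge\sqrt{\lambda_0}/4$. By dominated convergence for its first two moments, $\vartheta_h$ converges in $L^2$ to a constant larger than $3/4$, uniformly in $h\in\mathcal H$. So with probability tending to one, the average of $\vartheta_h$ over $\mathcal H$ is at least $1/2$.

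On that event there is a subset of $E$ of measure at least $|E|/3$ at whose points $\sqrt m\,|T_h|\ge\sqrt{\lambda_0}/4$ for at least a quarter of the $h\in\mathcal H$. At these points $S^2\ge c\log m/m=cw^2$. This proves (4.14), and with it (4.9). □
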